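# The Price of Symmetry in Locally Private Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locally private scheme is *symmetric* if all users run the same mechanism. It is known that $O(n\log n)$ symmetric users can replace $n$ users with individual mechanisms. We determine how much of this overhead is necessary for non-interactive, pure $\epsilon$-private schemes with private coins and i.i.d. users, with no limit on signal length or running time. Over all hypothesis-testing problems solvable with at most $n$ users, the worst-case overhead is a factor of $\Theta(\min\{1+\epsilon,\ln n\})$. In particular, for $\epsilon\le 1$ non-symmetric mechanisms improve no tester by more than a constant factor. For general problems, which may have many correct answers, the logarithm is necessary at every fixed $\epsilon$: replacing $n$ users takes $\frac n2\ln(1+\epsilon^2n)\pm O((1+\epsilon)n)$ symmetric users in the worst case, when the success probability may drop from $3/4$ to $2/3$. Both lower bounds hold against all symmetric mechanisms.

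## 1 Introduction

In the local model of differential privacy, each user randomizes her own datum before releasing it. Sheffet [She18] organized the study of hypothesis testing in this model around two kinds of schemes: symmetric ones, where everybody runs the same mechanism, and non-symmetric ones, where the mechanism depends on the user's index. For identity testing over $T$ types, he showed that the worst-case sample complexity of symmetric randomized response scales as $T^{2.5}$, while the non-symmetric mechanism of Bassily et al. [BNST17] achieves $T^2$.

That gap turned out to be a weakness of randomized response, since other symmetric mechanisms achieve $T^{1.5}$ [ACFT19]. The general question is how far *any* tester can be improved by giving different users different mechanisms. Acharya et al. [ACFT19] bounded the improvement by a logarithmic factor. In this work we find the tight bound.

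### 1.1 Background: Symmetrizing a Signaling Scheme

There is a natural way to make a scheme with mechanisms $G_1,\dots,G_n$ symmetric. Each user draws an index $i\in[n]$ uniformly, runs $G_i$, and sends the index along with the signal. We call this the *random-index mechanism*. It is as private as the original scheme.

After about $n\ln n$ users every index has appeared, and the analyst can proceed as before. With $O(n)$ users, a constant fraction of the indices is missing. An arbitrary tester need not tolerate missing signals, and filling them in with default values biases its input. We ask whether a better analyst, or an entirely different symmetric mechanism, can avoid the wait.

### 1.2 Our Contribution and Organization

For a testing problem, let $N(\epsilon)$ be the optimal number of users of an $\epsilon$-private scheme, and let $N_{\rm sym}(\epsilon)$ be the optimum over symmetric schemes. All schemes are non-interactive and use private coins, and signal length and running time are unrestricted. We study two quantities.

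- $R(\epsilon,n)$ is the least $R\ge1$ such that $N_{\rm sym}(\epsilon)\le R\cdot N(\epsilon)$ for every testing problem with $N(\epsilon)\le n$.
- $M(\epsilon,n)$ is the least $m\ge 1$ such that every problem, testing or not, that $n$ $\epsilon$-private users solve with probability $3/4$ is solved by $m$ symmetric $\epsilon$-private users with probability $2/3$.

We prove that for all $\epsilon>0$ and $n\ge2$, with absolute implied constants,
$$R(\epsilon,n)=\Theta(\min\{1+\epsilon,\ \ln n\}),\qquad M(\epsilon,n)=\tfrac n2\ln(1+\epsilon^2n)\pm O((1+\epsilon)n).$$

Section 3 gives the upper bounds. Every statistic of $n$ non-symmetric signals has a counterpart, using an expected $O((1+\epsilon)n)$ symmetric signals, with the same mean and no larger variance under every distribution. This suffices for testing.

Section 4 gives the two matching examples. The first is a testing problem whose relevant bits are encrypted under a key that the analyst learns but no single user knows. It needs $\epsilon$ to be at least logarithmic in its size, so the problems attaining the ratio $\Omega(\epsilon)$ have $N(\epsilon)\le e^{O(\epsilon)}$. The second is a polling problem that works at every $\epsilon$. It also shows that the bound for testing cannot be proved by emulating the original signals at the same privacy level.

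### 1.3 Related Work

The closest result is the $O(n\log n)$ symmetrization of Acharya, Canonne, Freitag and Tyagi [ACFT19, Lemma 4], also recorded in [HC22, Lemma 4.4]. We know of no earlier improvement for arbitrary testing problems, and of no super-constant lower bound when signal length is unrestricted. Canonne, Gentle and Singhal [CGS25] avoid the logarithm for user-level uniformity testing, through an analysis specific to their tester. For two *simple* hypotheses, identical channels are asymptotically optimal [Tsi88] and lose only a constant factor in sample complexity [PJL23, PAJL23]. Acharya and Sun [AS19] separate symmetric from non-symmetric schemes in a different resource, the length of a signal.

Several of our tools are borrowed. Our statistic is a tensor product of inverse-probability weightings in the style of Horvitz and Thompson [HT52]. Proposition 3(ii) uses the data-independent "blanket" component of a private mechanism [BBGN19]. Section 4.1 adapts the inner-product gadget and the density-restoring partition from lifting theorems in communication complexity [GLMWZ16, GPW17], and hides the key as in Shamir's secret sharing [Sha79]. Section 4.2 uses noisy influences [OD14] and Lenglart's stopping argument [Len77].

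## 2 Preliminaries, Notation and Background

**Signaling schemes.** Types lie in a finite set $\mathcal X$ and signals in a finite set of any size. A mechanism is a matrix $G$, where $G(s,x)$ is the probability that type $x$ sends signal $s$. It is *$\epsilon$-private* if $G(s,x)\le e^\epsilon G(s,x')$ for all $s,x,x'$. We discard unused signals, so all entries are positive. In a scheme $(G_1,\dots,G_n)$, the types are drawn i.i.d. from an unknown distribution $p$. The analyst thus sees independent signals with laws $q_i=G_ip$.

**Problems.** A problem assigns to each $p$ a set of correct answers. It is solved with probability $\beta$ if, for every $p$, the analyst is correct with probability at least $\beta$. A *testing problem* is given by arbitrary disjoint sets $H_0,H_1$ of distributions. The analyst must accept on $H_0$ and reject on $H_1$. We define $N(\epsilon)$ and $N_{\rm sym}(\epsilon)$ as the least positive numbers of users achieving $\beta=2/3$.

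**Distances.** Let $d_{\chi^2}(q,\nu)=\sum_s(q(s)-\nu(s))^2/q(s)$. Recall that $d_{\rm TV}\le\frac12\sqrt{d_{\chi^2}}$ and that $1+d_{\chi^2}$ is multiplicative over product distributions.

Fix any type $x_0$ and let $\nu_i=G_i(\cdot,x_0)$, which the analyst knows. If $G_i$ is $\epsilon$-private, the ratio $\Lambda=\nu_i/q_i$ lies in $[e^{-\epsilon},e^\epsilon]$ and has mean $1$ under $q_i$. Expanding $\mathrm E[(e^\epsilon-\Lambda)(\Lambda-e^{-\epsilon})]\ge0$ gives
$$d_{\chi^2}(q_i,\nu_i)\le\chi:=(e^\epsilon-1)(1-e^{-\epsilon})\le\min\{e^\epsilon-1,\ \epsilon^2e^\epsilon\}.\tag{1}$$

**Miscellaneous.** Suppose a $\mathrm{Poisson}(Cn)$ number of users run the random-index mechanism. Grouping their signals by index gives $n$ independent *batches*, where batch $i$ consists of $\mathrm{Poisson}(C)$ i.i.d. draws from $q_i$.

We use the Efron–Stein inequality in the following form [BLM13]. If $U$ is a function of independent variables and $U^{(t)}$ is any function of all but the $t$-th, then $\mathrm{Var}(U)\le\sum_t\mathrm E(U-U^{(t)})^2$.

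## 3 Symmetric Signaling Schemes

We begin with a statement about arbitrary statistics.

**Theorem 1.** *Let $(G_1,\dots,G_n)$ be $\epsilon$-private, let $f$ be a real function of its $n$ signals, and let $C=\epsilon+100$. There is a function $F$ of the signals of $\mathrm{Poisson}(Cn)$ users of the random-index mechanism such that, for every $p$,*
$$\mathrm E_p[F]=\mathrm E_p[f]\qquad\text{and}\qquad \mathrm{Var}_p(F)\le\tfrac1{40}\mathrm{Var}_p(f).$$

*Proof.* First consider a single index $i$. Let $\ell$ be the size of its batch and let $r=\Pr[\ell\ge1]=1-e^{-C}$. For a function $g$ of one signal, let $\bar g$ be its average over the batch, and define
$$A_ig=\begin{cases}\mathrm E_{\nu_i}g+\frac1r\,(\bar g-\mathrm E_{\nu_i}g)&\text{if }\ell\ge1,\\ \mathrm E_{\nu_i}g&\text{if }\ell=0.\end{cases}$$
The operator $A_i$ is linear, fixes constants, and does not depend on $p$.

Let $\Delta=\mathrm E_{q_i}g-\mathrm E_{\nu_i}g$. Conditioning on $\ell$ shows that $\mathrm E[A_ig]=\mathrm E_{q_i}g$ and
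$$\mathrm{Var}(A_ig)=\frac{\Delta^2}{e^C-1}+\frac{\mathrm{Var}_{q_i}(g)}{r^2}\,\mathrm E\!\left[\frac{\mathbf 1\{\ell\ge1\}}{\ell}\right].$$
By Cauchy–Schwarz and (1), $\Delta^2\le(e^\epsilon-1)\mathrm{Var}_{q_i}(g)$. The last expectation is at most $2\mathrm E[1/(\ell+1)]=2r/C$. Hence
$$\mathrm{Var}(A_ig)\le\Big(e^{-100}+\frac2{Cr}\Big)\mathrm{Var}_{q_i}(g)\le\tfrac1{40}\mathrm{Var}_{q_i}(g).\tag2$$

Now set $A=A_1\otimes\dots\otimes A_n$ and $F=Af$, which does not depend on $p$. To analyze it, fix $p$ and take the orthogonal decomposition $f=\sum_{S\subseteq[n]}f_S$. Here $f_S$ lies in the tensor product, over $i\in S$, of the mean-zero subspaces of $L^2(q_i)$, and $f_\emptyset=\mathrm E_p[f]$.

The batches are independent, and each $A_i$ fixes constants and preserves mean zero. So the variables $Af_S$ are orthogonal, and they have mean zero for $S\neq\emptyset$. Operator norms multiply under tensor products of Hilbert spaces, so (2) gives $\mathrm E(Af_S)^2\le40^{-|S|}\,\mathrm Ef_S^2$. Summing over $S\ne\emptyset$ completes the proof. ∎

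### 3.1 Hypothesis Testing under the Random-Index Mechanism

**Corollary 2.** *Every testing problem satisfies $N_{\rm sym}(\epsilon)\le\lceil(2\epsilon+200)N(\epsilon)\rceil$.*

*Proof.* Take a tester with $n=N(\epsilon)$ users, and let $f\in[0,1]$ be its probability of accepting given the signals. The new analyst has $\lceil2Cn\rceil$ users. She draws a $\mathrm{Poisson}(Cn)$ number, computes $F$ from that many users, and accepts iff $F\ge\frac12$.

By Chebyshev's inequality, she runs out of users with probability at most $1/(Cn)\le0.01$. The mean of $F$ is at least $2/3$ on $H_0$ and at most $1/3$ on $H_1$, and its variance is at most $1/160$. So she errs with probability at most $36/160+0.01<1/3$. ∎

### 3.2 Emulating the Signals

The statistic $F$ may leave $[0,1]$, because it weighs the possible transcripts with both positive and negative coefficients. For a general problem we produce an actual transcript instead.

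**Proposition 3.** *The signals of an $\epsilon$-private scheme with $n$ users can be emulated, within total variation distance $1/12$ for every $p$, from either of the following:*

*(i) a symmetric $\epsilon$-private scheme with $\frac n2\ln(1+\epsilon^2n)+O((1+\epsilon)n)$ users;*

*(ii) a symmetric $(1+\gamma)\epsilon$-private scheme with $O((\epsilon+\ln\frac2\gamma)n)$ users, for any $0<\gamma\le1$.*

*Proof.* For a parameter $C$, take $\lceil Cn+5\sqrt{Cn}\rceil$ users. They suffice for a $\mathrm{Poisson}(Cn)$ sample except with probability $1/25$. Output the first signal of each batch $i$, or a draw from $\nu_i$ if the batch is empty. Let $\delta=e^{-C}$.

For (i), the outputs are independent with laws $(1-\delta)q_i+\delta\nu_i$. By (1), the $\chi^2$-divergence between the true and emulated transcripts is at most $(1+\delta^2\chi)^n-1$. Choose
$$C=3+\tfrac12\ln(1+n\chi)\le3+\tfrac\epsilon2+\tfrac12\ln(1+\epsilon^2n).$$
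Then $n\delta^2\chi\le e^{-6}$, so the total variation distance is at most $\frac1{40}+\frac1{25}<\frac1{12}$.

For (ii), take $\delta=e^{-\epsilon}\gamma/(1+\gamma)$, and run the random-index mechanism on
$$G_i'(s,x)=\frac{G_i(s,x)-\delta\nu_i(s)}{1-\delta}.$$
Since $\delta\nu_i(s)\le\frac\gamma{1+\gamma}G_i(s,x)$ for all $x$, these are mechanisms. Their likelihood ratios are at most $1+(1+\gamma)(e^\epsilon-1)\le e^{(1+\gamma)\epsilon}$. Output $i$ now has law $(1-\delta)G_i'p+\delta\nu_i=q_i$. ∎

## 4 Non-Symmetric Signaling Schemes

We now construct problems on which non-symmetric schemes gain as much as Section 3 allows. The difficulty is that a symmetric mechanism need not choose a random index. It may send an arbitrary private function of the whole type.

### 4.1 Hypothesis Testing with an Encrypted Parity

A first attempt is to give every user the same $k$ bits and ask for their parity, with user $i$ reporting bit $i$. This fails, since each user can compute the parity herself. We therefore encrypt the bits.

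**Theorem 4.** *For every sufficiently large $k$ and every $\epsilon\ge50\ln k$, there is a testing problem with*
$$N(\epsilon)\le2k+1\qquad\text{and}\qquad N_{\rm sym}(\epsilon)\ge N_{\rm sym}(2\epsilon)>\tfrac1{40}k\ln k.$$

**The problem.** Let $K$ be the largest power of two with $K^3\le e^\epsilon$. Then $K\ge k^{16}$ and $e^{2\epsilon}\le K^7$. Let $\mathbb F$ be the field of size $K$. View its elements as bit vectors, with inner product $\langle\cdot,\cdot\rangle$ modulo 2.

A *key* is a tuple $h=(h_0,\dots,h_k)\in\mathbb F^{k+1}$ with $h_1,\dots,h_k\neq0$. Let $P_h(a)=\sum_{i=0}^kh_ia^i$. For a key $h$ and $c\in\{0,1\}^k$, the distribution $p_{h,c}$ generates a type $(x,w)\in\mathbb F^k\times\mathbb F^2$ by the following independent choices:

1. Each $x_i$ is uniform subject to $\langle h_i,x_i\rangle=c_i$.
2. $w=(a,P_h(a))$ for a uniform $a\in\mathbb F$.

The distribution determines $h$ and $c$. Let $H_0$ consist of the $p_{h,c}$ with $c$ of even parity, and $H_1$ of those with $c$ of odd parity.

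The lower bound uses the following partition, in the style of [GPW17]. Its proof is in Appendix B.

**Lemma 5.** *Let $\mu$ be a distribution on $\mathbb F^k$ with $\mu(x)\le K^{7-k}$ for all $x$. Then $\mathbb F^k$ can be partitioned into one leftover cell, of mass less than $1/K$, and regular cells. Each regular cell $B$ has a set $J\subseteq[k]$ with $|J|\le16$ such that $x_J$ is constant on $B$, and*
$$\mu(x_S=v\mid B)\le K^{-|S|/2}\qquad\text{for all }S\subseteq[k]\setminus J\text{ and all }v.$$

*Proof of Theorem 4.* **The non-symmetric tester.** User $i\le k$ reports $x_i$ by $K$-ary randomized response. Another $k+1$ users report $w$ by $K^2$-ary randomized response. Each report is wrong with probability at most $K^2e^{-\epsilon}\le1/K$. So with probability $1-O(k^2/K)$, all reports are right and the $k+1$ points $a$ are distinct. The analyst then interpolates $h$ and recovers $c$.

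**Views.** Fix a $2\epsilon$-private mechanism $G$ run by $m\le\frac1{40}k\ln k$ users. Draw the key $h$ and the string $c$ uniformly and independently, and call this the prior.

For each $w$ and signal $s$, let $\mu_{w,s}$ be the distribution on $\mathbb F^k$ proportional to $G(s,(x,w))$. By privacy it satisfies the hypothesis of Lemma 5, so fix a partition for it. A user's *view* is $\sigma=(w,s,B)$, where $B$ is the cell of that partition containing her $x$. Write $J_\sigma$ for the set of this cell, with $J_\sigma=\emptyset$ for the leftover cell. Let $\mu_\sigma=\mu_{w,s}(\cdot\mid B)$. We reveal $h$ and all the views to the analyst, which can only help her.

Consider a single user. Her $x$ is uniform and independent of $h$, because $c$ is uniform. Her $w$ is uniform and independent of $(x,h_1,\dots,h_k)$, because $h_0$ is uniform. Consequently her cell is the leftover one with probability less than $1/K$. Moreover, given her view $\sigma$, the tuple $(h_1,\dots,h_k)$ keeps its prior law and is independent of $x\sim\mu_\sigma$.

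**A view says little outside $J_\sigma$.** Fix a regular view $\sigma$, write $J=J_\sigma$, and define
$$\Gamma_\sigma(h,c)=2^{k-|J|}\Pr_{x\sim\mu_\sigma}\big[\langle h_i,x_i\rangle=c_i\text{ for all }i\notin J\big].$$
As a function of $c$, its Fourier coefficient at $S\subseteq[k]\setminus J$ is $\mathrm E_{\mu_\sigma}(-1)^{\sum_{i\in S}\langle h_i,x_i\rangle}$. If the $h_i$ were uniform in $\mathbb F$, the mean square of this coefficient would be the collision probability of $x_S$, which is at most $K^{-|S|/2}$. Conditioning on $h_i\ne0$ for $i\in S$ costs a factor of at most $2^{|S|}$. By Parseval's identity,
$$\mathrm E_{\rm prior}(\Gamma_\sigma-1)^2\le(1+2/\sqrt K)^k-1\le4k^{-7}.\tag3$$

Call $(h,c)$ *typical for $\sigma$* if $|\Gamma_\sigma(h,c')-1|\le k^{-2}$ for every $c'$ within Hamming distance one of $c$. By (3), the prior probability of being atypical is at most $(k+1)\cdot4k^{-3}\le8k^{-2}$.

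This event depends only on $h_1,\dots,h_k$ and $(c_i)_{i\notin J}$. Given $\sigma$, these variables have density $\Gamma_\sigma$ with respect to their prior. So the conditional probability of being atypical is at most $8k^{-2}+\mathrm E_{\rm prior}|\Gamma_\sigma-1|\le10k^{-2}$.

**Some coordinate is missed.** Given $(h,c)$, the sets $J_{\sigma_1},\dots,J_{\sigma_m}$ are i.i.d. and have size at most 16. By Proposition 11 (Appendix A), the number of coordinates in none of them has mean at least $k(1-16/k)^m\ge k^{0.6-o(1)}$ and variance at most $16k$. So it is positive with probability $1-o(1)$.

Let $\mathcal E$ be the event that all views are regular, $(h,c)$ is typical for each of them, and some coordinate is missed. A union bound gives $\Pr[\mathcal E]=1-o(1)$. Here and below, the $o(1)$ terms depend only on $k$.

**Flipping the missed bit.** For a regular view $\sigma=(w,s,B)$,
$$\Pr[\sigma\mid h,c]=\Pr[w\mid h]\sum_{x\in B}\Big(\frac2K\Big)^k\,\mathbf 1\{\langle h_i,x_i\rangle=c_i\ \forall i\}\;G(s,(x,w)).$$
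Since $x_J$ is constant on $B$, this equals $\Gamma_\sigma(h,c)$ times a factor that depends on $c$ only through $c_J$.

Map each outcome $(h,c,\sigma_1,\dots,\sigma_m)\in\mathcal E$ to the outcome in which the first missed coordinate of $c$ is flipped. This map is injective, preserves everything the analyst sees, and changes the correct answer. It multiplies the probability of the outcome by at least
$$\Big(\frac{1-k^{-2}}{1+k^{-2}}\Big)^m=1-o(1).$$
Under a fixed prior we may assume the analyst is deterministic. Then $\Pr[\text{wrong}]\ge\Pr[\text{right}]-o(1)$, so she succeeds with probability at most $\frac12+o(1)$. ∎

**Corollary 6.** *For all $\epsilon>0$ and $n\ge2$, $R(\epsilon,n)=\Theta(\min\{1+\epsilon,\ln n\})$.*

*Proof.* Corollary 2 gives $R=O(1+\epsilon)$. By [ACFT19, Lemma 4], a scheme with $n'$ users and success probability $5/6$ yields a symmetric one with $O(n'\log n')$ users and success probability $2/3$. Applying this to a majority vote over constantly many copies of a tester gives $R=O(\ln n)$.

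For the lower bound, let $k=\min\{\lfloor(n-1)/2\rfloor,\lfloor e^{\epsilon/50}\rfloor\}$. If $k$ is large enough for Theorem 4, then $R\ge(\ln k)/120$. Otherwise $\min\{1+\epsilon,\ln n\}=O(1)$, and $R\ge1$ suffices. ∎

### 4.2 Beyond Testing: A Polling Problem

There are $n$ topics with $D$ yes/no questions each, so a type is a matrix $x\in\{\pm1\}^{n\times D}$. Let $b=\mathrm E_p[x]$. For each topic $i$, the analyst must name a question $j_i$ and predict an answer $z_i\in\{\pm1\}$. Her output is correct if
$$\sum_{i=1}^nz_i\,b(i,j_i)\ \ge\ \frac\rho D\sum_{i,j}b(i,j)^2-2\sqrt n,\qquad\text{where }\rho=\frac{e^\epsilon-1}{e^\epsilon+1}.\tag4$$
Throughout this section, let $\kappa=\rho e^{-\epsilon}/8$.

**Theorem 7.** *For every $\epsilon>0$ and $n\ge2$ there is a $D$ with the following two properties. An $\epsilon$-private scheme with $n$ users solves the polling problem with probability $3/4$. Every symmetric $\epsilon$-private scheme with*
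$$1\le m\le(n-1)\ln\frac{\kappa\sqrt n}{8000}$$
*users succeeds with probability at most $1/25$ on some product distribution.*

The idea is as follows. Apart from a few popular questions, which we make worthless, no question gets the attention of two symmetric users. A single user gives an advantage of at most $\rho$, and comes close to $\rho$ on at most one question. So almost every topic needs a user of its own.

To make this precise, extend functions on the cube multilinearly, and let $b^{u\to v}$ denote $b$ with coordinate $u$ set to $v$. For $g:\{\pm1\}^{n\times D}\to[1,e^\epsilon]$, define the *slope*
$$a_u(g,b)=\frac{g(b^{u\to1})-g(b^{u\to-1})}{g(b^{u\to1})+g(b^{u\to-1})}=\frac{\partial_ug(b)}{g(b^{u\to0})}.$$
It does not depend on $b(u)$, and it satisfies
$$g(b)=g(b^{u\to0})\big(1+a_u(g,b)\,b(u)\big),\qquad|a_u(g,b)|\le\min\{\rho,\ |\partial_ug(b)|\}.\tag5$$

**Lemma 8.** *If all entries of $b$ lie in $[-\frac12,\frac12]$, then at most one coordinate $u$ has $|a_u(g,b)|>\rho-\kappa$.*

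The proof of the lemma is in Appendix B.

*Proof of Theorem 7.* **The non-symmetric scheme.** User $i$ picks $j_i\in[D]$ uniformly. She sends $(j_i,z_i)$, where $z_i$ equals $x(i,j_i)$ with probability $(1+\rho)/2$ and is its negation otherwise. This is $\epsilon$-private. The analyst outputs the signals as they are. The left side of (4) has mean $\frac\rho D\sum b(i,j)^2$ and variance at most $n$, so Chebyshev's inequality gives success probability at least $3/4$.

**The prior.** Fix a symmetric $\epsilon$-private mechanism $G$. Let $\pi(s)=\min_xG(s,x)$ and $g_s=G(s,\cdot)/\pi(s)$. Then $\sum_s\pi(s)\le1$, and $g_s$ takes values in $[1,e^\epsilon]$. Under the product distribution with mean $b$, signal $s$ has probability $\pi(s)g_s(b)$.

Using the Fourier coefficients of $g_s$, define
$$I_u(s)=\sum_{S\ni u}4^{1-|S|}\,\hat g_s(S)^2,\qquad\bar I_u=\sum_s\pi(s)I_u(s).$$
Since $|S|\,4^{1-|S|}\le1$, Parseval's identity gives $\sum_u\bar I_u\le e^{2\epsilon}$.

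Our range of $m$ has $m\le n\ln n$. We can therefore choose $\theta>0$, depending only on $n$ and $\epsilon$, such that for all these $m$,
$$m\,e^{m\epsilon/2}\,(m^2e^{4\epsilon}\theta)^{1/4}\le\frac1{100n}.\tag6$$
Set $D=\lceil e^{2\epsilon}/\theta\rceil$. Call $u$ *popular* if $\bar I_u>\theta$. There are at most $D$ popular coordinates.

Let $b(u)=0$ for popular $u$, and let the other entries be independent and uniform in $\{\pm\frac12\}$. Let $p$ be the product distribution with mean $b$. The right side of (4) is then at least
$$\frac{\rho n}4-\frac14-2\sqrt n.\tag7$$
Expanding $\partial_ug_s$ in monomials, which are orthogonal under this prior, gives
$$\mathrm E_b\big(\partial_ug_s(b)\big)^2\le I_u(s).\tag8$$

We may assume that the analyst is a deterministic function of the signals $Y=(s_1,\dots,s_m)$. Write $u_i=(i,j_i)$, and let $t(i)$ be a user maximizing $I_{u_i}(s_t)$. Set $\omega_i=0$ if $u_i$ is popular, and otherwise
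$$\omega_i=\sum_{t\ne t(i)}|a_{u_i}(g_{s_t},b)|.$$

**Claim 9.** *$\mathrm E[\omega_i]\le1/(100n)$ for every $i$.*

*Proof.* Let $Q=\sum_{u\text{ not popular}}\sum_{t<t'}I_u(s_t)I_u(s_{t'})$. Two given users send $(s,s')$ with probability at most $e^{2\epsilon}\pi(s)\pi(s')$. Hence
$$\mathrm E[Q]\le m^2e^{2\epsilon}\sum_{u\text{ not popular}}\bar I_u^2\le m^2e^{4\epsilon}\theta.$$
If $u_i$ is not popular and $t\ne t(i)$, then $I_{u_i}(s_t)\le\sqrt Q$. The law of $b$ given $Y$ has density at most $e^{m\epsilon}$ with respect to the prior. So (5), (8) and Cauchy–Schwarz give $\mathrm E[\omega_i\mid Y]\le me^{m\epsilon/2}Q^{1/4}$. The claim follows from Jensen's inequality and (6). ∎

**The gain from one topic.** Say that user $t$ *covers* topic $i$ if $|a_u(g_{s_t},b)|>\rho-\kappa$ for some $u$ in row $i$. Let $U_i$ indicate that nobody covers topic $i$, and let $Z_i=z_ib(u_i)$.

Condition on $Y$ and on all entries of $b$ other than $u_i$. Suppose $u_i$ is not popular, and write $a_t=a_{u_i}(g_{s_t},b)$. By (5), the law of $b(u_i)\in\{\pm\frac12\}$ is proportional to $\prod_t(1+a_tb(u_i))$. Its mean is
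$$\tfrac12\tanh\Big(\sum_t\operatorname{artanh}(a_t/2)\Big).$$
Since $|\tanh(y+y')|\le|\tanh y|+|\tanh y'|$, this is at most $\frac14\sum_t|a_t|$ in absolute value. Also $|a_{t(i)}|\le\rho-\kappa U_i$. Thus, pointwise,
$$\mathrm E[Z_i\mid Y,b_{-u_i}]\le\tfrac14(\rho-\kappa U_i+\omega_i).\tag9$$
This also holds when $u_i$ is popular, as then $Z_i=0$.

**Summing over topics.** Let $\mathcal F_i$ be generated by $Y$ and the first $i-1$ rows of $b$. Put $V_i=\mathrm E[U_i\mid\mathcal F_i]$ and $\Xi=\sum_i(Z_i-\mathrm E[Z_i\mid\mathcal F_i])$. Taking the expectation of (9) given $\mathcal F_i$ and summing, we get
$$\sum_iZ_i\le\frac{\rho n}4-\frac\kappa4\sum_iV_i+\frac14\sum_i\mathrm E[\omega_i\mid\mathcal F_i]+\Xi.\tag{10}$$
The sum $\Xi$ consists of martingale differences, so $\mathrm E[\Xi^2]\le n/4$ and $\Pr[\Xi>5\sqrt n]\le0.01$. By Claim 9 and Markov's inequality, $\sum_i\mathrm E[\omega_i\mid\mathcal F_i]$ exceeds $1$ with probability at most $0.01$.

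It remains to bound $\sum_iV_i$ from below. Let $U=\sum_iU_i$ and $L=8000\sqrt n/\kappa$. Given $b$, the signals are i.i.d., and by Lemma 8 each user covers at most one topic. Proposition 11 gives
$$\mathrm E[U\mid b]\ge n(1-1/n)^m\ge ne^{-m/(n-1)}\ge L,\qquad\mathrm{Var}(U\mid b)\le n.$$
So $\Pr[U<L/2]\le4n/L^2\le0.01$.

Now consider the stopped sum $W=\sum_iU_i\,\mathbf 1\{V_1+\dots+V_i\le L/200\}$. Its $i$-th indicator is $\mathcal F_i$-measurable, so replacing $U_i$ by $V_i$ does not change its expectation. Hence $\mathrm E[W]\le L/200$ and $\Pr[W\ge L/2]\le0.01$. Whenever $\sum_iV_i\le L/200$ we have $W=U$. Therefore $\Pr[\sum_iV_i\le L/200]\le0.02$.

Altogether, with probability at least $0.96$ the right side of (10) is at most $\frac{\rho n}4-10\sqrt n+\frac14+5\sqrt n$, which is less than (7). So for some $b$, the analyst succeeds with probability at most $1/25$. ∎

**Corollary 10.** *For all $\epsilon>0$ and $n\ge2$, $M(\epsilon,n)=\frac n2\ln(1+\epsilon^2n)\pm O((1+\epsilon)n)$.*

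*Proof.* The upper bound is Proposition 3(i). The lower bound is trivial when $\epsilon^2n\le1$. Otherwise, Theorem 7 and the inequality $\kappa\ge\epsilon e^{-2\epsilon}/16$ give $M\ge\frac{n-1}2\ln(\epsilon^2n)-O((1+\epsilon)n)$. Finally, $\frac12\ln(\epsilon^2n)\le\epsilon n$ and $\ln(1+\epsilon^2n)\le\ln(\epsilon^2n)+\ln2$. ∎

For fixed $\epsilon$, Theorem 7 has two further consequences. First, emulating the polling scheme even within total variation distance $1/2$ takes $(\frac12-o(1))n\ln n$ symmetric users, although $O(n)$ of them can replace it in any hypothesis test. Second, the symmetric sample complexity of polling falls from $\Theta(n\ln n)$ to $O(n)$ if the privacy parameter is raised by one percent, by Proposition 3(ii). In contrast, the separation of Theorem 4 survives doubling $\epsilon$.

**Open Problems.** Evaluating the statistic $F$ directly takes time exponential in $n$. Can an efficient tester always be symmetrized efficiently, at the same $\epsilon$ and with overhead $O(1+\epsilon)$? Is the ratio $\Omega(\epsilon)$ also attained by problems whose sample complexity is arbitrarily large compared with $e^\epsilon$? Finally, the prior in Theorem 7 depends on the mechanism, so that theorem does not cover users who share a random seed. What is the analogue of $M(\epsilon,n)$ in that model?

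## A Additional Claims

**Proposition 11.** *Let $J_1,\dots,J_m$ be i.i.d. random subsets of $[k]$, each of size at most $d\le k$. Let $U$ be the number of elements in none of them. Then $\mathrm E[U]\ge k(1-d/k)^m$ and $\mathrm{Var}(U)\le dk$.*

*Proof.* We have $\mathrm E[U]=\sum_i(1-\Pr[i\in J_1])^m$ and $\sum_i\Pr[i\in J_1]\le d$. The first bound follows by convexity.

Let $U^{(t)}$ be the count obtained when $J_t$ is ignored. Then $U^{(t)}-U$ is the number of elements that belong only to $J_t$. These numbers lie in $[0,d]$ and sum to at most $k$. So $\sum_t(U^{(t)}-U)^2\le dk$, and the Efron–Stein inequality gives the second bound. ∎

## B Missing Proofs

*Proof of Lemma 5.* Start with $W=\mathbb F^k$, and repeat the following step while $\mu(W)\ge1/K$. Choose an inclusion-maximal set $J$ for which some $v$ satisfies $\mu(x_J=v\mid W)\ge K^{-|J|/2}$. Such a set exists, since $\emptyset$ qualifies. Declare $B=W\cap\{x_J=v\}$ a regular cell and remove it from $W$. The final $W$ is the leftover cell.

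Suppose $\mu(x_S=v'\mid B)>K^{-|S|/2}$ for some nonempty $S$ disjoint from $J$. Then $J\cup S$ would qualify too, contradicting maximality. Finally,
$$K^{-1-|J|/2}\le\mu(B)\le K^{k-|J|}\cdot K^{7-k},$$
which gives $|J|\le16$. ∎

*Proof of Lemma 8.* Write $g=1+(e^\epsilon-1)\phi$, with $\phi$ taking values in $[0,1]$. Let $\tau_u=|\phi(b^{u\to1})-\phi(b^{u\to-1})|$. If $\tau_u\le7/8$, then
$$|a_u(g,b)|\le\frac{(e^\epsilon-1)\tau_u}{2+(e^\epsilon-1)\tau_u}\le\frac{7(e^\epsilon-1)}{7e^\epsilon+9}=\rho-\frac{2\rho}{7e^\epsilon+9}\le\rho-\kappa.$$
So it suffices to rule out two distinct coordinates $u,v$ with $\tau_u,\tau_v>7/8$.

Suppose they exist, and draw $x$ from the product distribution with mean $b$. Then there are signs $\xi,\xi'$ such that
$$\mathrm E[1-\phi(x)\mid x_u=\xi]<\tfrac18\qquad\text{and}\qquad\mathrm E[\phi(x)\mid x_v=\xi']<\tfrac18.$$
The coordinates are independent, and each takes each sign with probability at least $1/4$. So, conditioned on both $x_u=\xi$ and $x_v=\xi'$, the expectations of $1-\phi(x)$ and of $\phi(x)$ are both less than $1/2$. They sum to $1$, a contradiction. ∎
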